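# Minimal Homogeneity Spaces and the Least Homogeneous Effect Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome probabilities at which a treatment effect is constant across strata form a homogeneity space. Ding and VanderWeele computed its Euclidean volume for two strata and obtained 1.33, 1.76 and 2.47 for the risk difference, risk ratio and odds ratio. We ask which homogeneity spaces are minimal surfaces, among all smooth effect measures that increase in the treated risk, decrease in the baseline risk, and vanish when the two agree. With three or more strata, up to relabelling, only the risk difference and shifted risk or survival ratios qualify. With two strata there are exactly six families, two of them given by elliptic functions. For two strata we then find the exact least volumes. If a link function is unbounded at $\ell=0,1$ or $2$ ends, its homogeneity space has volume at least
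$$
2^{\ell/2}\times\frac23\,\frac{\Gamma(1/8)^2\,\Gamma(3/8)^2}{\Gamma(1/4)^4},
$$
that is, 1.2305…, 1.7402… or 2.4610…. We identify all cases of equality, and the bounds extend to monotone effect measures that have no link function. In particular, the risk difference is not the least homogeneous scale, and the odds ratio is within 1.5% of the least volume among links onto the real line.

## 1. Introduction

Whether a treatment effect on a binary outcome is the same in several subpopulations depends on the scale of measurement. The risk difference is widely thought to be less stable than the risk ratio or odds ratio, although the empirical support for this view is weak (Poole et al., 2015). Ding and VanderWeele (2015) approached the issue geometrically. They computed the volume of the set of risks at which each measure is homogeneous, and found it smallest for the risk difference and largest for the odds ratio. They attributed the gaps partly to the domains of these sets and partly to their "curvatures". Wang (2022) replied that the comparison depends on the coordinates and reflects variation independence from the baseline risk (Richardson et al., 2017). Dowty (2014) bounded the related Fisher information volumes of logistic regression models.

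This work leaves the curvature uncomputed, and it gives no benchmark against which a volume such as 2.47 is large or small. We address both gaps by asking which effect measures have homogeneity spaces of zero mean curvature. The answer has three parts. First, we classify these measures, among smooth monotone ones, for every number of strata. Second, we show that with two strata three of them minimize volume globally, each within a natural class, and that their volumes are in the exact ratio $1:\sqrt2:2$. Third, we show that each classical scale lies only slightly above the minimum for its class. The ranking of the three scales is therefore largely determined by the number of ends at which the link is unbounded.

The hypersurfaces that appear have a history in geometry. Separable minimal hypersurfaces of $\mathbb R^4$ built from elliptic functions are described by Hoppe (2019). Tkachev (2026) studies the periodic hypersurface $\operatorname{sl}x_1\operatorname{sl}x_3=\operatorname{sl}x_2\operatorname{sl}x_4$, including a separable form that corresponds to our link $g_0$. Choe and Hoppe (2016) construct analogues of Schwarz's P and D surfaces in the four dimensional cube, with the boundary behaviour of two of our minimizers. Hoppe and Tkachev (2017) build minimal hypersurfaces from functions that are both harmonic and infinity harmonic, which Aronsson (1968) had classified in the plane. Minimality of the risk ratio spaces is a case of the minimality of determinantal varieties (Bordemann et al., 2021). We claim none of these examples as new. To our knowledge, the classification, the extremal property among effect measures, and the three volumes are new.

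Section 2 gives the definitions. Section 3 classifies the minimal homogeneity spaces, Section 4 finds the least volumes, and Section 5 compares the classical scales with them. Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2. Notation and Definitions

Let $x$ and $y$ be the risks with and without treatment in one stratum. An *effect measure* is a continuous function $\theta$ on $(0,1)^2$ that vanishes on the diagonal and, off the diagonal, is continuously differentiable with $\theta_x>0>\theta_y$. We call it *smooth* if it is $C^\infty$ and satisfies these inequalities on the whole square. Its level sets, or *contours*, are connected increasing curves. Two measures are *equivalent* if they have the same contours.

A *link* is a $C^1$ function $g$ on $(0,1)$ with $g'>0$. It defines the measure $g(x)-g(y)$. The identity, log and logit links give the risk difference and the logarithms of the risk ratio and odds ratio.

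For $K\ge2$ strata, the homogeneity space is
$$
S_K(\theta)=\{(x_1,y_1,\dots,x_K,y_K)\in(0,1)^{2K}:\ \theta(x_1,y_1)=\dots=\theta(x_K,y_K)\}.
$$
It is *minimal* if its Euclidean mean curvature vector vanishes, that is, if its volume is stationary under compactly supported deformations. We write $V(\theta)$ for the three dimensional volume of $S_2(\theta)$. As in Ding and VanderWeele (2015), $V_a$, $V_m$ and $V_o$ are its values for the risk difference, risk ratio and odds ratio.

Call a corner $(0,0)$ or $(1,1)$ an *anchor* for one side of the diagonal if it is a limit point of every contour on that side. The *order* of $\theta$ is the smaller of the numbers of anchors for the two sides. For a link, the order is the number of ends of $(0,1)$ at which $g$ is unbounded. The three classical measures thus have orders 0, 1 and 2.

Finally, $\operatorname{sl}$ is the lemniscatic sine, the odd elliptic function with $\operatorname{sl}'^2=1-\operatorname{sl}^4$ and $\operatorname{sl}'(0)=1$. It increases from $-1$ to $1$ on $[-\varpi/2,\varpi/2]$, where $\varpi=\Gamma(1/4)^2/\sqrt{8\pi}$.

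## 3. Curvature of the Homogeneity Spaces

We start with three or more strata, as in a typical meta-analysis.

**Theorem 1.** *Let $\theta$ be a smooth effect measure and $K\ge3$. Then $S_K(\theta)$ is minimal if and only if $\theta$ is equivalent to the measure with link $p$, $\log(p+c)$ or $-\log(1-p+c)$ for some $c\ge0$.*

The theorem does not assume that $\theta$ comes from a link. All the measures it produces have straight contours, and so are collapsible (Kenah, 2025). With two strata there are more solutions.

**Theorem 2.** *Let $\theta$ be a smooth effect measure. Then $S_2(\theta)$ is minimal if and only if, after the square is placed in the complex $z$-plane by a similarity, the contours of $\theta$ are the level curves of one of*
$$
\operatorname{Re}z,\quad \arg z,\quad \operatorname{Re}z^2,\quad e^{\operatorname{Re}z}\sin(\sqrt2\operatorname{Im}z),\quad \operatorname{Re}\arctan\operatorname{sl}z,\quad \operatorname{Im}\arctan\operatorname{sl}z .
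$$
*Here the function, or a branch of it, is to be smooth and without critical points on the square.*

Each of the six functions has a straight level curve. Placing the diagonal of a small square along it shows that all six occur. The first two give the measures of Theorem 1, and the third includes $x^2-y^2$. The fourth gives a cylinder over Scherk's surface. The odds ratio is not on the list, as we check directly in Section A.1.

## 4. Least Volumes of the Homogeneity Spaces

Define three links,
$$
g_0(p)=2\arctan\operatorname{sl}\{\varpi(p-\tfrac12)\},\quad
g_1(p)=2\log\operatorname{sl}(\varpi p/2),\quad
g_2(p)=2\operatorname{artanh}\operatorname{sl}\{\varpi(p-\tfrac12)\},
$$
and put $\theta_\ell=g_\ell(x)-g_\ell(y)$. Their ranges are $(-\pi/2,\pi/2)$, $(-\infty,0)$ and $\mathbb R$, so $\theta_\ell$ has order $\ell$. For comparison, $\operatorname{logit}p=2\operatorname{artanh}(2p-1)$. Differentiation gives
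$$
g_0'^2=4\varpi^2\cos g_0,\qquad g_1'^2=2\varpi^2\sinh(-g_1),\qquad g_2'^2=4\varpi^2\cosh g_2. \tag{1}
$$
All three homogeneity spaces $S_2(\theta_\ell)$ are minimal. The next theorem shows that they are also global minimizers. Let
$$
\Lambda=\frac23\,\frac{\Gamma(1/8)^2\,\Gamma(3/8)^2}{\Gamma(1/4)^4}=1.2305\ldots.
$$

**Theorem 3.** *Let $\ell\in\{0,1,2\}$. Every effect measure of order at least $\ell$ satisfies*
$$
V(\theta)\ \ge\ V(\theta_\ell)=2^{\ell/2}\Lambda .
$$
*For $\ell=0$ or $2$, equality holds if and only if $\theta$ is equivalent to $\theta_\ell$. For $\ell=1$, it holds if and only if, on each side of the diagonal, $\theta$ has the contours of $\theta_1(x,y)$ or of $\theta_1(1-y,1-x)$.*

Thus $\theta_0$ is, up to equivalence, the unique least homogeneous of all effect measures. The other two cases give the exact effect of variation independence on the least volume.

**Corollary 1.** *If the range of $\theta(\cdot,y)$ does not depend on the baseline risk $y$, then $V(\theta)\ge\sqrt2\Lambda$. If, in addition, the range of $\theta(x,\cdot)$ does not depend on $x$, then $V(\theta)\ge2\Lambda$. Both bounds are attained.*

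Indeed, the first condition makes $(1,1)$ an anchor where $x>y$ and $(0,0)$ an anchor where $x<y$. The second supplies the other two anchors. The second bound is attained by $\theta_2$. The first is attained by the measure equal to $\theta_1(x,y)$ for $x\le y$ and to $\theta_1(1-y,1-x)$ for $x\ge y$. This is a lemniscatic version of the switch relative risk (van der Laan et al., 2007).

## 5. Comparison with the Classical Scales

Ding and VanderWeele (2015) proved that $V_a=4/3$ and $V_m=\{\sqrt2+\log(1+\sqrt2)\}^2/3$. They obtained $V_o\approx2.47$ numerically. The following bounds do not use numerical integration.

**Theorem 4.** *The volume for the odds ratio satisfies $2\Lambda<V_o<2.497$.*

We tabulate the comparison below.

| Scale | Order | Volume | Least volume for this order | Excess |
|---|---|---|---|---|
| Risk difference | 0 | 1.3333 | 1.2305 | 8.4% |
| Risk ratio | 1 | 1.7566 | 1.7402 | 0.9% |
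| Odds ratio | 2 | below 2.497 | 2.4610 | below 1.5% |

Every measure of order one has a larger volume than the risk difference, and every measure of order two has a larger volume than the risk ratio. The odds ratio would therefore still have ranked first had the logit been replaced by any other link onto $\mathbb R$. Within that class it is nearly the least homogeneous.

Ding and VanderWeele also restrict all risks to $(0,p)$. For $p<1$, the log and the logit each have one unbounded end on this interval. After rescaling, Theorem 3 gives both the lower bound $\sqrt2\Lambda p^3$. This agrees with their values of $V_o(p)/p^3$, which stay between 1.76 and 1.93 for $p\le0.9$ and reach 2.47 only at $p=1$.

## 6. Discussion

The risk difference and risk ratio have minimal homogeneity spaces for any number of strata, but neither has the least volume in its class when there are two. The minimizers are lemniscatic, and each unbounded end of the link multiplies the least volume by exactly $\sqrt2$. A large homogeneity volume for the odds ratio is thus mostly a consequence of the range of the logit.

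These statements concern Euclidean geometry in the risk coordinates, and they do not say which scale is stable in any empirical setting. Theorem 3 does transfer to other coordinates $h(p)$, for any link $h$ with bounded range, because this change preserves the class of effect measures and their orders. For example, $h(p)=2\arcsin\sqrt p$ shows that the least Fisher information volumes, with one observation per cell, are $2^{\ell/2}\pi^3\Lambda$. We have not determined the least volumes for three or more strata, or the smallest acceptance regions of homogeneity tests.

## References

Aronsson, G. (1968). On the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$. *Ark. Mat.*, 7.

Bordemann, M., Choe, J. and Hoppe, J. (2021). The minimality of determinantal varieties. *J. Reine Angew. Math.*, 773.

Choe, J. and Hoppe, J. (2016). Higher dimensional Schwarz's surfaces and Scherk's surfaces. arXiv:1607.07153.

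Ding, P. and VanderWeele, T. J. (2015). The differential geometry of homogeneity spaces across effect scales. arXiv:1510.08534.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Hoppe, J. (2019). Lectures on minimal surfaces. arXiv:1903.12062.

Hoppe, J. and Tkachev, V. G. (2017). New construction techniques for minimal surfaces. arXiv:1708.05397.

Kenah, E. (2025). Rothman diagrams: the geometry of association measure modification and collapsibility. arXiv:2506.23927.

Morrey, C. B. (1958). On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *Amer. J. Math.*, 80.

Poole, C., Shrier, I. and VanderWeele, T. J. (2015). Is the risk difference really a more heterogeneous measure? *Epidemiology*, 26.

Richardson, T. S., Robins, J. M. and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. *J. Amer. Statist. Assoc.*, 112.

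Tkachev, V. G. (2026). A periodic minimal hypersurface in Euclidean 4-space with Clifford cone singularities. arXiv:2610.37453.

van der Laan, M. J., Hubbard, A. and Jewell, N. P. (2007). Estimation of treatment effects in randomized trials with non-compliance and a dichotomous outcome. *J. R. Stat. Soc. B*, 69.

Wang, L. (2022). On the homogeneity of measures for binary associations. arXiv:2210.05179.

# Appendix

## A.1 Two Lemmas

Let $\theta$ be a smooth function on the square without critical points. Put $r=|\nabla\theta|$, $t=r^{-2}$ and $n=\nabla\theta/r$, and let $s$ be $n$ rotated by a right angle. Write $\theta_{nn},\theta_{ns},\theta_{ss}$ for the entries of the Hessian in this frame. Put $a=\theta_{ss}$ and $b=t\theta_{nn}$. A subscript $k$ denotes evaluation in stratum $k$.

**Lemma A.1.** *$S_K(\theta)$ is minimal if and only if, at each of its points, $a_k+b_k/(t_1+\dots+t_K)$ does not depend on $k$.*

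*Proof.* An orthonormal tangent basis of $S=S_K(\theta)$ consists of $s_1,\dots,s_K$ and
$$
(\sqrt{t_1}\,n_1,\dots,\sqrt{t_K}\,n_K)\big/\sqrt{t_1+\dots+t_K}.
$$
The function $G=\theta(x_j,y_j)-\theta(x_k,y_k)$ vanishes on $S$. Hence $0=\Delta_SG=\operatorname{tr}_S\nabla^2G+\langle H,\nabla G\rangle$, where $H$ is the mean curvature vector. The trace is the difference of the stated quantities for $j$ and $k$. The gradients $\nabla G$ span the normal space, which proves the lemma. ∎

For two strata we also write $(p_1,p_2,p_3,p_4)=(x_1,y_1,x_2,y_2)$ and $\epsilon=(1,-1,-1,1)$. Given a link $g$, put $u_i=g(p_i)$ and $v_i=\epsilon_iu_i$, and define $X$ by $g'^2=X(g)$. The homogeneity space is $\{\sum v_i=0\}$, and its unit normal $\nu$ has $\nu_i^2=X(u_i)/\sum_jX(u_j)$.

**Lemma A.2.** *The spaces $S_2(\theta_0)$, $S_2(\theta_1)$ and $S_2(\theta_2)$ are minimal. The homogeneity space of the odds ratio is not.*

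*Proof.* With $G=\sum v_i$, the mean curvature vanishes exactly where
$$
2\{|\nabla G|^2\Delta G-\nabla^2G(\nabla G,\nabla G)\}=\sum_{i<j}\{\epsilon_iX'(u_i)X(u_j)+\epsilon_jX'(u_j)X(u_i)\}
$$
does. By (1), the summand for $\ell=0,1,2$ is a constant times $\sin(v_i+v_j)$, $\epsilon_i\epsilon_j\sinh(v_i+v_j)$ and $\sinh(v_i+v_j)$, respectively. Complementary pairs cancel when $\sum v_i=0$.

For the logit, $X(u)=16\cosh^4(u/2)$. At $v=(3c,-c,-c,-c)$ the sum is
$$
6X(c)\big[X(3c)\{\tanh(3c/2)-\tanh(c/2)\}-2X(c)\tanh(c/2)\big],
$$
which is positive for large $c$. ∎

## A.2 Classifying the Minimal Spaces

We prove Theorems 1 and 2 together. Suppose that $S_K(\theta)$ is minimal.

**Step 1: it suffices to work locally.** A smooth minimal submanifold is real analytic (Morrey, 1958). Near a given point of the square, confine strata $2,\dots,K$ to a horizontal segment through that point. By the implicit function theorem, their common position on $S_K(\theta)$ is an analytic function of $(x_1,y_1)$. This function is constant on contours and has nonzero gradient. Hence $n$ is analytic on the square.

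Consider any of the six listed functions, or $\log|z|$. Outside a discrete set, its gradient is single valued, analytic and nonzero, and it has nonzero index at each exceptional point. If this gradient is parallel to $n$ on an open set, then by analyticity it is parallel to $n$ wherever both are defined. Since $n$ is continuous, no exceptional point lies in the square. The function therefore has a branch on the square with the same contours as $\theta$. So we may shrink the domain freely below.

**Step 2: an overdetermined system.** Put $\mu=\theta_{ns}/r=\partial_s\log r$, the curvature of the gradient lines. If $\mu\equiv0$, these lines are straight, and those meeting the diagonal are perpendicular to it. Nearby contours are then parallel to the diagonal, and $\theta$ is equivalent to the risk difference.

Otherwise, work near a point where $\mu\ne0$, and use $(\theta,t)$ as coordinates. For $K=2$, Lemma A.1 gives
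$$
(a_1-a_2)(t_1+t_2)+b_1-b_2=0
$$
for all $t_1,t_2$ at each fixed $\theta$. Applying $\partial_{t_1}\partial_{t_2}$ shows that $a$ is affine in $t$. Hence $a=\alpha+\beta t$ and $b=\gamma-\beta t^2$, where $\alpha,\beta,\gamma$ depend only on $\theta$. For $K\ge3$, varying $t_3$ in Lemma A.1 gives the same form with $\beta\equiv0$.

Replacing $\theta$ by $\phi(\theta)$, where $\phi'>0$ and $\phi''=-\gamma\phi'$, preserves this form and makes $\gamma=0$. We then have
$$
\Delta\theta=\alpha(\theta),\qquad \nabla^2\theta(\nabla\theta,\nabla\theta)=-\beta(\theta). \tag{A.1}
$$

**Step 3: compatibility.** Let $\kappa=\theta_{ss}/r=\alpha t^{1/2}+\beta t^{3/2}$. Since $\partial_nr=\theta_{nn}=-\beta t$, in our coordinates
$$
\partial_n=t^{-1/2}D,\qquad D=\partial_\theta+2\beta t^3\partial_t,\qquad \partial_s=-2t\mu\,\partial_t .
$$
The angle of $n$ has derivatives $\mu$ and $\kappa$ along $n$ and $s$, and $[\partial_n,\partial_s]=-\mu\partial_n-\kappa\partial_s$. Apply this commutator to $\log r$ and to the angle. With $M=\mu^2>0$, the results are
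$$
DM=(6\beta t^2-2\alpha t)M,\qquad
-\partial_t(tM)=\kappa^2+\partial_n\kappa=\alpha'+(\alpha^2+\beta')t+3\alpha\beta t^2+4\beta^2t^3 .
$$
The second equation gives, for some $C=C(\theta)$,
$$
M=C/t-\alpha'-\tfrac12(\alpha^2+\beta')t-\alpha\beta t^2-\beta^2t^3. \tag{A.2}
$$
Substitute this in the first equation and compare the coefficients of $t^{-1},1,t,t^2$:
$$
C'=0,\qquad \alpha''=2C\alpha,\qquad \beta''=-16C\beta-6\alpha\alpha',\qquad 2\alpha\beta'=5\alpha'\beta-\alpha^3. \tag{A.3}
$$

**Step 4: the case $\alpha\not\equiv0$.** Work where $\alpha\neq0$, and put $\lambda=\alpha'/\alpha$ and $\rho=\beta/\alpha^2$. Then (A.3) gives
$$
\lambda'=2C-\lambda^2,\qquad 2\rho'=\lambda\rho-1,\qquad (5\lambda^2+28C)\rho+5\lambda=0 .
$$
Differentiate the last equation and add $3\lambda/2$ times that equation. This yields $4C(19\lambda\rho-1)=0$.

If $C\ne0$, then $\lambda\rho=1/19$, so $\lambda^2=-7C/25$. Then $\lambda$ is constant, so also $\lambda^2=2C$, a contradiction. Thus $C=0$ and $\alpha$ is affine. If $\alpha$ is constant, then $\beta'=-\alpha^2/2$ and $M=-t(\alpha/2+\beta t)^2\le0$, again a contradiction.

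After shifting $\theta$, we therefore have $\alpha=k\theta$ with $k\ne0$, and $\lambda\rho=-1$ gives $\beta=-k^2\theta^3$. Now
$$
M=-k(1-k\theta^2t)^2(1+k\theta^2t).
$$
Positivity forces $k<0$. A dilation of the plane makes $k=-1$, and then $0<\theta^2t<1$. In the coordinates $(\theta,t)$ the Euclidean metric is
$$
t\,d\theta^2+\frac{(dt-2\beta t^3d\theta)^2}{4t^2M},
$$
which is now completely determined.

The function $e^x\sin(\sqrt2y)$ satisfies (A.1) with the same $\alpha=-\theta$ and $\beta=-\theta^3$. For this function,
$$
\theta^2t=\frac{\sin^2(\sqrt2y)}{1+\cos^2(\sqrt2y)} .
$$
It therefore attains every pair $(\theta,t)$ with $0<\theta^2t<1$, at points where $(\theta,t)$ are coordinates. Matching the coordinates gives a local isometry of the plane that carries $\theta$ to this function. This is the fourth family.

**Step 5: the case $\alpha\equiv0$.** Write $\theta=\operatorname{Re}\zeta(z)$ with $\zeta=\theta+i\psi$ holomorphic. Regard $W=(d\zeta/dz)^2$ as a function of $\zeta$. Since $|W|^2=r^4$, the second equation of (A.1) reads
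$$
\partial_\theta|W|^2=-4\beta(\theta),
$$
where the derivative is at fixed $\psi$. Hence $0=\partial_\psi\partial_\theta|W|^2=-2\operatorname{Im}(W''\overline W)$. The holomorphic function $W''/W$ is real, and so is constant.

We may add a complex constant to $\zeta$ and multiply it by a nonzero real number. By a similarity of the $z$-plane, we may also multiply $W$ by any nonzero constant. Up to such a constant, $W$ is then one of
$$
1,\quad e^{-2i\zeta},\quad \zeta,\quad \cos2\zeta,\quad \cosh2\zeta,\quad e^{-2\zeta}.
$$
Up to similarity, the corresponding $\zeta$ are
$$
z,\quad -i\log z,\quad z^2,\quad \arctan\operatorname{sl}z,\quad -i\arctan\operatorname{sl}z,\quad \log z.
$$
For the fourth, note that $\sigma=\tan\zeta$ satisfies $\sigma'^2=1-\sigma^4$. The fifth is the fourth applied to $i\zeta$. The sixth has circular contours, and is excluded because the diagonal is a contour. This proves necessity in Theorem 2.

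If $K\ge3$, then $\beta\equiv0$, and (A.3) gives $\alpha\equiv0$. Now $\operatorname{Re}(W'/W)=0$, so only the first two forms of $W$ occur, in agreement with Aronsson (1968). The contours are parallel lines, or lines through a point outside the open square. One of them is the diagonal. This proves necessity in Theorem 1.

**Step 6: sufficiency.** Each of the six functions satisfies (A.1). For the five harmonic ones, this holds because $|W|^2$ is a function of $\theta$ plus a function of $\psi$. Thus $a=\alpha+\beta t$ and $b=-\beta t^2$, and the criterion of Lemma A.1 holds for $K=2$. For $\operatorname{Re}z$ and $\arg z$ we have $a=b=0$, so it holds for every $K$. ∎

## A.3 Comparing $V(\theta)$ with $V(\theta_\ell)$

Here we prove the inequality and the equality cases of Theorem 3.

**Reduction to a graph.** Let
$$
\Omega=\{(x_1,y_1,x_2,y_2)\in(0,1)^4:\ y_2<y_1<x_1,\ y_2<x_2<x_1\},
$$
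and let $A(\theta)$ be the volume of $S_2(\theta)\cap\Omega$. By monotonicity, this is the part of $S_2(\theta)$ on which the common effect is positive and $x_1>x_2$. The parts with zero effect or with $x_1=x_2$ lie in two dimensional planes. Exchanging the strata, and then the treatments, gives
$$
V(\theta)=2A(\theta)+2A(\check\theta),\qquad \check\theta(x,y)=-\theta(y,x).
$$
The measure $\check\theta$ has the same order as $\theta$, and $\check\theta_\ell=\theta_\ell$. It therefore suffices to show that $A(\theta)\ge A(\theta_\ell)$, with equality only if the positive contours agree.

Replacing $\theta$ by $\theta(1-y,1-x)$ preserves $A$ and exchanges the two corners. So when $\ell=1$ we may assume that $(0,0)$ is an anchor for the side $x>y$.

Use the orthonormal coordinates $x_1$, $y_2$, $d=(y_1-x_2)/\sqrt2$ and $m=(y_1+x_2)/\sqrt2$. Projection along $m$ maps $\Omega$ onto the tetrahedron
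$$
B=\{(x_1,y_2,d):\ y_2>0,\ x_1<1,\ \sqrt2|d|<x_1-y_2\}.
$$
On each fibre, $G=\theta(x_1,y_1)-\theta(x_2,y_2)$ has $\partial_mG<0$. It is positive at the lower end, where $\min(y_1,x_2)=y_2$. It is negative at the upper end, where $\max(y_1,x_2)=x_1$. Hence $S_2(\theta)\cap\Omega$ is the graph of a bounded $C^1$ function $m$ on $B$.

Let $m_*$ be the corresponding function for $\theta_\ell$, and put $T=\nabla m_*/\sqrt{1+|\nabla m_*|^2}$. By Lemma A.2, $\operatorname{div}T=0$.

**Boundary behaviour.** We claim that the normal component of $(m-m_*)T$ tends to zero at every interior point of each face of $B$. On the two faces $\sqrt2|d|=x_1-y_2$, the fibres shrink to points, so $m-m_*\to0$.

Consider the face $x_1=1$, and let $y_2\to y^0\in(0,1)$. If $g_\ell$ is bounded at 1, then $g_\ell'(x_1)\to0$ by (1). The normal component of $T$ is at most $g_\ell'(x_1)/g_\ell'(y_2)$ in absolute value, so it tends to zero.

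Otherwise, $(1,1)$ is an anchor for both $\theta$ and $\theta_\ell$. We show that $\max(y_1,x_2)\to1$ on both graphs, which gives $m-m_*\to0$. Suppose instead that $\max(y_1,x_2)\le1-\delta$ along a sequence. Eventually
$$
\theta(x_2,y_2)\le\tau:=\theta(1-\delta,y^0/2),
$$
and $\tau>0$. The contour at level $\tau$ contains a point $(x',y')$ with $y'>1-\delta$. Eventually $x_1>x'$, and then $\theta(x_1,y_1)>\tau$. This contradicts $G=0$. The face $y_2=0$ is treated in the same way, with the corner $(0,0)$.

**Calibration.** By strict convexity,
$$
\sqrt{1+|\nabla m|^2}-\sqrt{1+|\nabla m_*|^2}=\operatorname{div}\{(m-m_*)T\}+E,
$$
where $E\ge0$ vanishes only where $\nabla m=\nabla m_*$. Integrate over homothetic copies of $B$ that increase to $B$. The boundary term tends to zero by bounded convergence. Since $A(\theta_\ell)$ is finite (Section A.4), we get
$$
A(\theta)=A(\theta_\ell)+\int_BE .
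$$
If the two volumes are equal, then $m-m_*$ is constant. The constant is zero, because $m-m_*\to0$ on two faces. The positive contours of $\theta$ and $\theta_\ell$ then coincide. Conversely, equal contours give equal volumes. ∎

## A.4 Computing $V(\theta_\ell)$

Let $S=S_2(\theta_\ell)$. Projection of $S$ along any coordinate $p_j$ is injective, and it carries $|\nu_j|\,dS$ to Lebesgue measure on its image. In particular, $V(\theta_\ell)\le4$.

**A conserved flux.** For $\chi\in C_c^\infty((0,1)^4)$, minimality gives
$$
\int_S(\partial_1\chi-\nu_1\langle\nu,\nabla\chi\rangle)\,dS=0.
$$
Take $\chi=h(p_1)\eta(p_2)\eta(p_3)\eta(p_4)$, where $h,\eta\in C_c^\infty(0,1)$, $0\le\eta\le1$, $\eta=1$ on $[\delta,1-\delta]$ and $|\eta'|\le2/\delta$. The term containing $\eta'(p_j)$ is at most
$$
\int|h(p_1)\,\eta'(p_j)\,\nu_j|\,dp_2\,dp_3\,dp_4
$$
in absolute value. Fix the other two integration variables. As $p_j$ approaches a bounded end of the link, $\nu_j\to0$. As it approaches an unbounded end, $p_1$ leaves the support of $h$. By bounded convergence, these terms vanish as $\delta\to0$.

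It follows that $\int_Sh'(p_1)(1-\nu_1^2)\,dS=0$. So the image of the measure $(1-\nu_1^2)\,dS$ under $p_1$ has a constant density $\Phi_\ell$. The symmetries of $S$ permute the coordinates transitively, and $\sum_j(1-\nu_j^2)=3$. Therefore
$$
V(\theta_\ell)=\tfrac43\Phi_\ell,\qquad \Phi_\ell=\sum_{j=2}^4\iint|\nu_j|\,dp_k\,dp_l\quad\text{for almost every }p_1 .
$$
Here $\{j,k,l\}=\{2,3,4\}$, and the integrand is zero where homogeneity has no solution $p_j$. The integrands are bounded, so we may let $p_1\to1$.

**Reduction to elliptic integrals.** Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus. For $x>0$ put
$$
\mathbf K^*(x)=\int_0^\infty\frac{d\xi}{\sqrt{(1+\xi^2)(x^2+\xi^2)}} .
$$
For $x<1$ this equals $\mathbf K(\sqrt{1-x^2})$, and also $\int_x^1\{(1-\xi^2)(\xi^2-x^2)\}^{-1/2}d\xi$.

For $\ell=0$, write $(u_2,u_3,u_4)=\pi/2-(2a,2b,2a+2b)$, with $a,b>0$ and $a+b<\pi/2$. By (1),
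$$
\Phi_0=\frac1{\varpi^2}\iint\sqrt{\frac{\sin2a+\sin2b+\sin(2a+2b)}{\sin2a\,\sin2b\,\sin(2a+2b)}}\,da\,db
=\frac1{\sqrt2\varpi^2}\iint\frac{da\,db}{\sqrt{\sin a\sin b\cos(a+b)}} .
$$
For $\ell=1$, write $(u_2,u_3,u_4)=-(2a,2b,2a+2b)$ with $a,b>0$. The same calculation gives
$$
\Phi_1=\frac{\sqrt2}{\varpi^2}\iint\frac{da\,db}{\sqrt{\sinh a\sinh b\cosh(a+b)}} .
$$
For $\ell=2$, we have $|\nu_j|\to(1+e^{-v_k-v_l})^{-1/2}$, and so
$$
\Phi_2=\frac3{4\varpi^2}\iint_{\mathbb R^2}\frac{da\,db}{\sqrt{\cosh a\cosh b\,(1+e^{a+b})}} .
$$
In the three cases, substitute $(\xi,x)=(\tan a,\tan a\tan b)$, $(\tanh a,\tanh a\tanh b)$ and $(e^a,e^{a+b})$. Integrating out $\xi$ gives
$$
\varpi^2\Phi_0=\frac1{\sqrt2}\int_0^1\frac{\mathbf K^*(x)\,dx}{\sqrt{x(1-x)}},\quad
\varpi^2\Phi_1=\sqrt2\int_0^1\frac{\mathbf K^*(x)\,dx}{\sqrt{x(1+x)}},\quad
\varpi^2\Phi_2=\frac32\int_0^\infty\frac{\mathbf K^*(x)\,dx}{\sqrt{x(1+x)}} .
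$$

Let $J_1,J_2,J_3,J_4$ be the integrals over $(0,1)$ of $\mathbf K(y)$ divided by $\sqrt{1-y}$, $\sqrt{1+y}$, $\sqrt{y(1-y)}$ and $\sqrt{y(1+y)}$, respectively. Landen's transformation states that $\mathbf K^*\{(1-y)/(1+y)\}=(1+y)\mathbf K(y)$ for $|y|<1$. It yields
$$
\varpi^2\Phi_0=J_3,\qquad \varpi^2\Phi_1=2J_1,\qquad \varpi^2\Phi_2=\frac3{\sqrt2}(J_1+J_2). \tag{A.4}
$$
It also yields $\int_0^1\mathbf K^*(x)(1+x)^{-1/2}dx=\sqrt2J_2$ and $\int_0^1\mathbf K^*(x)(1-x)^{-1/2}dx=\sqrt2J_4$. Substituting $y=2\sqrt k/(1+k)$, for which $\mathbf K(y)=(1+k)\mathbf K(k)$, gives $J_1+J_2=2J_4$.

**Evaluation.** The function $\mathbf K(z)$ is holomorphic in the upper half plane. It has logarithmic singularities at $\pm1$ and is $O(|z|^{-1}\log|z|)$ at infinity. For $0<x<1$, its boundary values at $\pm1/x$ are $x\{\mathbf K(x)\pm i\mathbf K^*(x)\}$.

By Cauchy's theorem, $\mathbf K(z)/(\sqrt z\sqrt{1+z})$ integrates to zero along the real line. The intervals $(-\infty,-1)$, $(-1,0)$, $(0,1)$ and $(1,\infty)$ contribute, in this order,
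$$
(-J_1+i\sqrt2J_4)-iJ_3+J_4+(J_2+i\sqrt2J_2)=0 .
$$
Hence $J_1=J_2+J_4$ and $J_3=\sqrt2J_1$. With $J_1+J_2=2J_4$, we also get $J_1=3J_2$. Now (A.4) becomes $\Phi_\ell=2^{\ell/2}J_3/\varpi^2$.

Finally, integrate the power series of $\mathbf K$ term by term, and apply Clausen's formula and Gauss's summation:
$$
J_3=\frac{\pi^2}2\,{}_3F_2(\tfrac14,\tfrac34,\tfrac12;1,1;1)
=\frac{\pi^2}2\,{}_2F_1(\tfrac18,\tfrac38;1;1)^2
=\frac{\pi^3}{2\Gamma(5/8)^2\Gamma(7/8)^2}
=\frac{\Gamma(1/8)^2\Gamma(3/8)^2}{16\pi}.
$$
Since $\varpi^2=\Gamma(1/4)^4/(8\pi)$, we obtain $V(\theta_\ell)=2^{\ell/2}\Lambda$. This completes the proof of Theorem 3. ∎

## A.5 Bounding $V_o$

The lower bound in Theorem 4 follows from Theorem 3. It is strict by Lemma A.2.

For the upper bound, put $q_i=e^{v_i}/(1+e^{v_i})$, $f_i=q_i(1-q_i)$ and $F=\sqrt{f_1f_2f_3f_4}$. On the hyperplane $\sum v_i=0$, define
$$
d_i=F/f_i,\qquad R=\sum_id_i^2,\qquad \langle\varphi\rangle=\int\varphi\,F\,dv_1\,dv_2\,dv_3 .
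$$
The volume element is $F^2(\sum f_i^{-2})^{1/2}dv_1\,dv_2\,dv_3$, so $V_o=\langle\sqrt R\rangle$. For every real $w$,
$$
729w^6-972w^4+675w^2-324w+44=(3w-1)^2(3w-2)^2(9w^2+18w+11)\ge0 .
$$
Consequently
$$
324\,V_o\le729\langle R^3\rangle-972\langle R^2\rangle+675\langle R\rangle+44\langle1\rangle. \tag{A.5}
$$
It remains to compute these moments, using their symmetry in the four indices.

First, we have
$$
d_4=q_1q_2q_3+(1-q_1)(1-q_2)(1-q_3),\qquad d_3d_4=f_1f_2,\qquad \langle d_4\varphi\rangle=\int_{(0,1)^3}\varphi\,dq_1\,dq_2\,dq_3.
$$
Beta integrals then give
$$
\langle d_4^2\rangle=\frac14,\qquad \langle d_4^4\rangle=\frac5{144},\qquad \langle d_4^6\rangle=\frac7{720},\qquad \langle d_3^2d_4^4\rangle=\frac1{3600}.
$$

Second, the Fourier transform of $f_i^{k+1/2}$ in $v_i$ is
$$
\frac{\pi\operatorname{sech}(\pi\omega)}{(2k)!}\prod_{j=0}^{k-1}\{\omega^2+(j+\tfrac12)^2\}.
$$
Put $U=\omega^2+1/4$. By Fourier inversion, $\langle1\rangle$, $\langle d_1^2d_2^2\rangle$ and $\langle d_1^2d_2^2d_3^2\rangle$ equal $\frac{\pi^3}2\int P\operatorname{sech}^4(\pi\omega)\,d\omega$, where, respectively,
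$$
P=1,\qquad P=\frac{U^2(U+2)^2}{576},\qquad P=\frac{U^4(U+2)(U+6)}{5760}.
$$
Because $6\operatorname{sech}^4=4\operatorname{sech}^2-(\operatorname{sech}^2)''$, this integral is
$$
\frac{2\pi^2}3L(P)-\frac16L\!\left(\frac{d^2P}{d\omega^2}\right),\qquad L(P)=\frac\pi2\int P\operatorname{sech}^2(\pi\omega)\,d\omega .
$$
The moments $L(\omega^{2k})=|B_{2k}(1/2)|$ are values of Bernoulli polynomials. They give
$$
L(U^k)=1,\ \tfrac13,\ \tfrac2{15},\ \tfrac8{105},\ \tfrac8{105},\ \tfrac{32}{231},\ \tfrac{6112}{15015}\qquad(k=0,\dots,6).
$$
Using $d^2U^k/d\omega^2=2k(2k-1)U^{k-1}-k(k-1)U^{k-2}$, we find
$$
\langle1\rangle=\frac{2\pi^2}3,\qquad \langle d_1^2d_2^2\rangle=\frac{\pi^2}{945}-\frac7{1296},\qquad \langle d_1^2d_2^2d_3^2\rangle=\frac{38\pi^2}{135135}-\frac{17}{6480}.
$$

Therefore $\langle R\rangle=1$, and
$$
\langle R^2\rangle=4\langle d_4^4\rangle+12\langle d_1^2d_2^2\rangle>0.199402,
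$$
$$
\langle R^3\rangle=4\langle d_4^6\rangle+36\langle d_3^2d_4^4\rangle+24\langle d_1^2d_2^2d_3^2\rangle<0.052535 .
$$
The right side of (A.5) is less than $809$, so $V_o<809/324<2.497$. ∎
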